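# Twiddle-independent Sparse Fourier Transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** The FFT runs in time $O(N\log N)$ whatever its twiddle factors are, and its insensitivity to dimension is a special case of this fact. We ask what Sparse FFT costs when held to the same standard: it must work for arbitrary gates on the FFT graph, and it pays for each sample and each gate that it reads.

We answer this question up to a factor $k^{o(1)}\operatorname{poly}(\log N)$. Recovering a $k$-sparse spectrum takes time $\min\{k^2,N\}$, and estimating it on a known support takes time $\min\{k^2,\sqrt{kN}\}$. The algorithms work over any field, and the lower bounds are unconditional.

For the Discrete Fourier Transform on $\mathbb Z_n^d$, with $n$ a power of two, our techniques give recovery in time $\min\{k^2,\sqrt{kN}\}$ up to the same factor. This is sublinear for all $k\le N^{1-\epsilon}$ in every dimension. Previous dimension-independent bounds were sublinear only for $k<\sqrt N$.

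## 1 Introduction

The Cooley–Tukey algorithm factors the Discrete Fourier Transform (DFT) on $\mathbb Z_n^d$, for $n$ a power of two, into gates
$$\begin{pmatrix}1&w\\1&-w\end{pmatrix}$$
placed on the butterfly graph. The graph depends only on $N=n^d$. The dimension enters solely through the *twiddle factors* $w$, and the runtime of FFT does not depend on their values.

Kapralov, Velingker and Zandieh [KVZ19] pruned this graph to obtain the first Sparse FFT with runtime $\operatorname{poly}(k,\log N)$ in every dimension. We ask how much can be achieved with the graph alone. Call a *butterfly* any circuit on this graph, over any field, whose gates are invertible and have no zero entry. Some such condition is needed: with identity gates, finding even one nonzero coefficient is unstructured search. We study the two problems of [KVZ19] for an arbitrary butterfly $B$. The first is *recovery*:

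$$\begin{aligned}\textbf{Input: }&\text{access to the gates of }B\text{ and to }x=Bc,\text{ and }k\ge\|c\|_0\\ \textbf{Output: }&\text{the nonzero entries of }c.\end{aligned}\tag{1}$$

The second, *estimation*, also supplies a set $S\supseteq\operatorname{supp}c$ with $|S|\le k$. Throughout, $\Lambda$ denotes a factor of the form
$$\Lambda=2^{O(\sqrt{\log k\cdot\log\log N})}\log^{O(1)}N .$$

**Theorem 1** (Main result, informal version of Theorems 3–5). *Up to a factor $\Lambda$, the randomized complexity of recovery for arbitrary butterflies is $\min\{k^2,N\}$, and that of estimation is $\min\{k^2,\sqrt{kN}\}$. The lower bounds hold even for Cooley–Tukey gates with twiddles of modulus one.*

For the DFT itself, recovery can be done within the smaller of these two bounds.

**Theorem 2** (Sparse FFT for all sparsities). *For every power of two $n$ and every $d$, a signal $x:\mathbb Z_n^d\to\mathbb C$ with $\|\widehat x\|_0\le k$ can be recovered with probability $1-1/N$ in time $\Lambda\cdot\min\{k^2,\sqrt{kN}\}$.*

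### 1.1 Significance of our results and related work

**Significance of our results.** Theorem 1 identifies the power of pruning the FFT graph without knowledge of its gates. Quadratic time is always attainable, and it cannot be improved when $k\le N^{1/3}$, even if the support is known. The algorithms also cover number-theoretic transforms of power-of-two length, and random [Par95] or learned [DGE+19] butterflies with nonvanishing gate entries.

Theorem 2 improves polynomially on the best bounds we know for the DFT when $N^{1/3+\epsilon}\le k\le N^{1-\epsilon}$. In that range it also beats the lower bound of Theorem 1, so the group structure provably helps.

**Dimension-independent Sparse FFT.** Nearly linear time in $k$ is known for $d=1$ [HIKP12] and for the Hadamard transform, following [GL89]. For general $d$ the bounds are as follows, up to $\operatorname{poly}(\log N)$ factors.

| Source | Time | Transform | Type |
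|---|---|---|---|
| [KVZ19] | $k^3$ | DFT | exact, deterministic |
| [BKM+23] | $\Lambda k^2$ | DFT | exact, deterministic |
| [NSW19] | $N$ | DFT | noisy, randomized |
| [CL26] | $k^{7/2}$ | DFT | noisy, randomized |
| Theorem 3 | $\Lambda\min\{k^2,N\}$ | any butterfly | exact, randomized |
| Theorem 2 | $\Lambda\min\{k^2,\sqrt{kN}\}$ | DFT | exact, randomized |

Like [KVZ19], we work with exactly sparse signals and exact arithmetic. We make no claim about noise.

**Related work.** The closest work is that of Bringmann et al. [BKM+23]. We borrow their device of exploring a child with a reduced sparsity budget and checking the result with the budget of the parent. Sharing random samples among all nodes of a level also appears, for the DFT, in Cheraghchi and Lyu [CL26].

Two barriers were known. One particular pruning process needs $k^{1-o(1)}$ rounds [KVZ19], and the non-equispaced Fourier transform, used as a subroutine, needs time $k^{2-o(1)}$ under the Orthogonal Vectors Hypothesis [BKM+23]. Our lower bounds concern the problems themselves and need no hypothesis. They apply to algorithms that handle arbitrary twiddles, and they do not exclude faster algorithms for the DFT.

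## 2 Overview of our results and techniques

**Theorem 3** (Algorithms). *For every butterfly over every field, with probability $1-1/N$:*

1. *recovery can be solved with $\Lambda k$ samples in time $\Lambda\min\{k^2,N\}$;*
2. *estimation can be solved in time $\Lambda\min\{k^2,\sqrt{kN}\}$.*

**Random isolating filters.** For the DFT, the response of an adaptive aliasing filter has a product formula, so a recovered coefficient is cheap to subtract. In a general butterfly it must be subtracted from every sample separately. Quadratic time therefore calls for almost linearly many samples in total.

We prove that every $p\times q$ submatrix of a butterfly has rank at least $pq/N$. Hence any $q$ nodes of the FFT tree can be isolated from one another by about $q$ random samples. These samples do not depend on the nodes, so all subproblems can share them.

A *probe* reads one sample or one gate. Our lower bounds count only probes.

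**Theorem 4** (Lower bound for estimation). *Let $128\le k\le N/128$. There are a set $S$ with $|S|\le k$ and a distribution on twiddles of modulus one and on vectors $c$ supported in $S$, such that any algorithm that outputs $c$ with positive probability makes*
$$\Omega\big(\min\{k^2/\log^2k,\ \sqrt{kN}/\log k\}\big)$$
*probes in the worst case.*

**Generic twiddles spread a filter.** The hard support has a dense cluster at the end of a path, with small complete subtrees attached along the path. A filter that cancels all these subtrees nearly doubles in size at every step. We show that, for generic twiddles, a smaller filter reaches a large fraction of some subtree. The algorithm must then read the gates there.

**Theorem 5** (Lower bounds for recovery). *Let the field have characteristic other than two, and let all twiddles be $\pm1$.*

1. *A recovery algorithm with success probability $2/3$ makes $\Omega(\min\{k^2,N\})$ probes.*
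2. *With $m=\log N$, a deterministic recovery algorithm makes at least*
$$\min\Big\{2^{\lfloor m/2\rfloor},\ \binom{\lceil m/2\rceil}{\le\lfloor\log k\rfloor}\Big\}$$
*probes.*

For $m=\log^3k$ the second bound is $k^{\Omega(\log\log k)}$, so randomness is necessary. The deterministic DFT algorithms above avoid this bound because they use a sample set that is good for one fixed matrix.

**Organization.** Section 3 sets up notation, and Section 4 develops the main algorithmic tool. Sections 5 and 6 give the upper and lower bounds for estimation. Section 7 treats recovery, first for arbitrary butterflies and then for the DFT.

## 3 Preliminaries and notation

Logarithms are base two, $N=2^m$, $m\ge2$ and $2\le k\le N$. Field operations, probes and operations on $O(m)$-bit words take unit time.

A *node* is a binary string $v$ of length at most $m$. Its *level* is $|v|$, and its children are $v0$ and $v1$. Nodes of level $m$ are *leaves*. A *suffix* for $v$ is a string of length $m-|v|$.

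**Definition 1** (Butterfly). A butterfly of depth $m$ consists of invertible $2\times2$ matrices $U_{v,\sigma}$ with no zero entry, one for each pair of strings with $|v|+|\sigma|=m-1$. A vector $c$ indexed by the leaves defines signals $y_v$ on suffixes by $y_f(\varnothing)=c_f$ for leaves $f$, and
$$y_v(b\sigma)=U_{v,\sigma}[b,0]\,y_{v0}(\sigma)+U_{v,\sigma}[b,1]\,y_{v1}(\sigma).$$
We write $x=y_\varnothing=Bc$.

Let $c|_v$ be the restriction of $c$ to the leaves below $v$, and let $k_v=\|c|_v\|_0$. A *list* $L$ is a sparse vector on these leaves, and $y_v[L]$ is the signal it generates. Unrolling the recurrence gives
$$y_v(p\sigma)=\sum_{|u|=|p|}B_{v,\sigma}[p,u]\;y_{vu}(\sigma),\tag{2}$$
where $B_{v,\sigma}$ is a butterfly of depth $|p|$. Each of its entries is a product of $|p|$ gate entries. We use two consequences.

- **(F1)** One value of $y_v[L]$ can be computed in time $O(|L|m)$, and all its values in time $O(2^{m-|v|}m)$.
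- **(F2)** For a fixed $\sigma$, the values $y_v(\sigma)$ at all nodes of level $\gamma$ can be computed from $2^\gamma$ samples in time $O(2^\gamma m)$, by inverting the gates of $B_{\varnothing,\sigma}$.

**The DFT as a butterfly.** Let $\chi(f,t)=e^{2\pi i f^Tt/n}$. For $\ell=(q-1)\log n+j$ with $1\le j\le\log n$, put $\alpha_\ell=2^{j-1}e_q$ and $\beta_\ell=(n/2^j)e_q$. Identify a node $v$ with the frequency $\sum v_\ell\alpha_\ell$, and a string $t$ with the time $\sum t_\ell\beta_\ell$.

We have $\chi(\alpha_\ell,\beta_\ell)=-1$ and $\chi(\alpha_\ell,\beta_{\ell'})=1$ for $\ell'<\ell$. So $x=Bc$ with $c=\widehat x/N$, for Cooley–Tukey gates whose twiddles in layer $\ell$ are $\chi(\alpha_\ell,\sum_{\ell'>\ell}t_{\ell'}\beta_{\ell'})$. Moreover, for $|v|=\gamma$,
$$y_v(t_{\gamma+1}\cdots t_m)=\sum_{f\text{ below }v}c_f\,\chi(f-v,t).\tag{3}$$

## 4 Random isolating filters

### 4.1 A rank inequality

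**Lemma 1.** *For every butterfly $B$ of depth $m\ge0$, every set $P$ of rows and every set $A$ of columns,*
$$\operatorname{rank}B[P,A]\ge |P|\,|A|/2^m .$$

*Proof.* We use induction on $m$, the case $m=0$ being clear. Split $A$ into $A_0,A_1$ by the first bit, and let $B_0,B_1$ be the butterflies below the two children of the root. Let $P_1$ be the set of $\sigma$ for which at least one of $0\sigma,1\sigma$ lies in $P$, and $P_2$ the set for which both do. Then $|P|=|P_1|+|P_2|$. Write $r_a(X)=\operatorname{rank}B_a[X,A_a]$.

Row $b\sigma$ of $B[P,A]$ is
$$\big(U_{\varnothing,\sigma}[b,0]\,B_0[\sigma,A_0],\ \ U_{\varnothing,\sigma}[b,1]\,B_1[\sigma,A_1]\big).$$
Since the gate entries are nonzero, the projection of the row space onto $A_0$ has dimension $r_0(P_1)$. Since the gates are invertible, the kernel of this projection contains $(0,B_1[\sigma,A_1])$ for each $\sigma\in P_2$.

The rank is therefore at least $r_0(P_1)+r_1(P_2)$, and by symmetry at least $r_1(P_1)+r_0(P_2)$. Averaging and applying the inductive hypothesis gives the lower bound $(|P_1|+|P_2|)(|A_0|+|A_1|)/2^m$. ∎

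The first part of the next statement extends the uncertainty principle of [DS89] to butterflies.

**Corollary 1.**

1. *If $0<\|c\|_0\le s$, then $Bc$ is nonzero on at least a $1/s$ fraction of its coordinates.*
2. *If $1\le|A|\le q$, then $q\rho$ independent uniform rows have rank $|A|$ on $A$, except with probability $qe^{-\rho}$.*

*Proof.* Suppose that a set $P$ of rows has rank at most $|A|-\delta$ on $A$. By Lemma 1, $P$ omits at least a $\delta/|A|$ fraction of all rows.

For part 1, take $A=\operatorname{supp}c$, let $P$ be the zero set of $Bc$, and take $\delta=1$.

For part 2, let $\delta$ be the current rank deficiency, and let $P$ consist of the rows whose restriction to $A$ lies in the current span. The next row lowers $\delta$ with probability at least $\delta/q$. So $\mathbb E\,\delta$ shrinks by a factor $1-1/q$ with each row, and Markov's inequality finishes the proof. ∎

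### 4.2 Peeling many subtrees at once

Set $R=2^{\lceil\sqrt{\log k\log m}\rceil}$ and $\rho=Cm$ for a large constant $C$. The following procedure takes a set $V$ of nodes of level $\ell$, a budget $s$, and an oracle $\mathcal O$ that maps a suffix to a vector indexed by $V$.

**Algorithm 1:** $\mathrm{Peel}(V,s,\mathcal O)$

1. If $s=0$ or $V=\varnothing$, return empty lists. If $\ell=m$, return the nonzero values of $\mathcal O(\varnothing)$.
2. For each $v\in V$, set $L_v\gets\varnothing$ and $A_v\gets\{v\}$.
3. For $j=\ell+1,\dots,m$:
   - **(a)** Let $C_v$ be the set of children of the nodes in $A_v$.
   - **(b)** Define an oracle $\mathcal O'(\sigma)$ for $\bigcup_vC_v$ as follows. Draw $2R\rho$ fresh uniform strings $p\in\{0,1\}^{j-\ell}$ and call $\mathcal O(p\sigma)$ for each. For each $v$, solve the system with one equation per $p$,
   $$\sum_{vu\in C_v}B_{v,\sigma}[p,u]\,Y_{vu}=\mathcal O(p\sigma)_v-y_v[L_v](p\sigma).$$
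   Return $Y$, using zeros for any system without a unique solution.
   - **(c)** If $j=m$, add the nonzero values of $\mathcal O'(\varnothing)$ to the lists $L_v$.
   - **(d)** If $j<m$, compute $(L'_u)\gets\mathrm{Peel}(\bigcup_vC_v,\lfloor s/R\rfloor,\mathcal O')$. Call $\mathcal O'$ on $2s\rho$ fresh uniform suffixes, and declare $u$ *closed* if all answers for $u$ agree with $y_u[L'_u]$. Then add $L'_u$ to $L_v$ for each closed $u\in C_v$, and let $A_v$ consist of the other nodes of $C_v$.
   - **(e)** For each $v$ with $|L_v|>s$ or $|A_v|>R$, set $L_v$ and $A_v$ to $\varnothing$.
4. Return $(L_v)_{v\in V}$.

**Lemma 2** (Peel guarantee). *Let $1\le s\le2k$ and $\mathcal O(\sigma)=(y_v(\sigma))_{v\in V}$. The procedure returns lists of length at most $s$. It makes at most $\Lambda s$ oracle calls and uses additional time*
$$\Lambda\,|V|\,\big(s+\min\{s^2,2^{m-\ell}\}\big).$$
*With probability $1-N^{-3}$, we have $L_v=c|_v$ for every $v\in V$ with $k_v\le s$.*

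No assumption is made on the other nodes of $V$.

*Proof.* **Oracle calls.** Let $D$ be the number of base-$R$ digits of $s$, so that $D=O(1+\sqrt{\log k/\log m})$. The maximum number $Q(s)$ of calls satisfies $Q(0)=0$ and
$$Q(s)\le 2mR\rho\,\big(Q(\lfloor s/R\rfloor)+2s\rho\big).$$
Induction on $D$ gives $Q(s)\le s\Lambda_0$, where $\Lambda_0=R\rho(4m\rho)^D$.

**Runtime.** There are at most $m^i$ invocations at recursion depth $i$. Each has at most $(2R)^i|V|$ nodes and a budget $s_i\le s/R^i$, which is zero for $i=D$. We charge to an invocation its own steps, including those that implement its $\mathcal O'$.

For each of its nodes, an invocation forms at most $s_i\Lambda_0$ equations in at most $2R$ unknowns. Forming and eliminating them costs $O(R^2m)$ each. For each node it also evaluates lists of length at most $s_i$ at $O(s_i\Lambda_0)$ points. By (F1) there are two ways to do this.

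- Direct evaluation costs $O(s_i^2\Lambda_0m)$ per node.
- We may instead tabulate all the list signals once for each $j$. Distinct nodes of one level have disjoint sets of leaves, all below $V$. So the tables cost $O(|V|2^{m-\ell}m^2)$ for the whole invocation.

Since $(2R)^is_i\le2^is$, the total time is
$$O\big((2m)^D\Lambda_0R^2m^2\big)\cdot|V|\,\big(s+\min\{s^2,2^{m-\ell}\}\big).$$
The first factor has the form $\Lambda$.

**Bad events.** In any invocation, with $s$ now denoting its budget, we call two kinds of event bad.

- A system in step (b) lacks full column rank.
- In step (d), a node $u$ has $k_u\le s$ and $L'_u\ne c|_u$, but $y_u[L'_u]$ agrees with the true signal $y_u$ on all test suffixes.

Conditioned on the past, each has probability at most $2Re^{-\rho}$ by Corollary 1. For the second kind we use that $c|_u-L'_u$ is $2s$-sparse. The number of opportunities is bounded by the runtime, which is $N^{O(\log C)}$. So for large $C$, no bad event occurs with probability $1-N^{-3}$. Assume this from now on.

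**Correctness.** Say that $v$ is *served* in an invocation if all oracle answers for $v$ are the true values of $y_v$. We show by induction on the budget that a served node with $k_v\le s$ receives the correct list. The cases in step 1 are clear.

We maintain the invariant that $L_v$ is the restriction of $c|_v$ to the leaves not below $A_v$. Under this invariant, (2) shows that $Y_{vu}=y_{vu}(\sigma)$ solves the system in step (b). The solution is unique, so every node of $C_v$ is served by $\mathcal O'$.

In step (d), every closed node of $C_v$ has a correct list, because no bad event occurs. By induction, every node $u\in C_v$ with $k_u\le\lfloor s/R\rfloor$ gets a correct list and is closed. The remaining nodes have $k_u>s/R$, so there are fewer than $R$ of them. The invariant is thus preserved, and step (e) never resets $v$. At $j=m$, step (c) supplies the remaining coefficients. ∎

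## 5 Estimation in time $\sqrt{kN}$

*Proof of Theorem 3.* For part 1, run $\mathrm{Peel}(\{\varnothing\},k,x)$ and apply Lemma 2.

For part 2, it remains to achieve time $\Lambda M$, where $M=\sqrt{kN}$. Let $n_v$ be the number of elements of $S$ below $v$. The *anchor* of $f\in S$ is the first node $v$ on the path from the root to $f$ with $n_v2^{|v|}\ge M$. It exists because $f$ itself qualifies.

Let $V_\gamma$ be the set of anchors of level $\gamma$. Then $|V_\gamma|\le k2^\gamma/M$. Each $v\in V_\gamma$ also satisfies $n_v\le2M/2^\gamma$. For the root this holds because $k\le M$, and for other nodes because the parent does not qualify.

For each nonempty $V_\gamma$, run Peel with budget $s=\min\{k,\lfloor2M/2^\gamma\rfloor\}$ and the oracle from (F2). By Lemma 2 this recovers all coefficients below $V_\gamma$. The oracle calls cost $\Lambda s\cdot O(2^\gamma m)$, which is at most $\Lambda M$. The remaining time is at most
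$$\Lambda|V_\gamma|(s+2^{m-\gamma})\le\Lambda(2k+kN/M)\le3\Lambda M.$$
Summing over the $m+1$ levels completes the proof. ∎

## 6 A lower bound for estimation

In this section the field is $\mathbb C$, and all gates have Cooley–Tukey form with twiddles $w_{v,\sigma}$.

### 6.1 The hard instance

Fix $h\ge4$ and $H\ge0$ with $2h+H\le m$. Let $Z$ be the set of strings obtained by deleting the trailing zeros from $0^iu$, where $0\le i<h$ and $u\in\{0,1\}^h$ is nonzero. The support $S$ has two disjoint parts:

- the *light* leaves $z0^{m-|z|}$ for $z\in Z$;
- the *heavy* leaves $0^{m-H}u$ for $u\in\{0,1\}^H$.

Thus $|S|\le h2^h+2^H$.

The twiddles with $|v|<m-H$ are $e^{i\theta_{v,\sigma}}$ for independent uniform angles. The other twiddles equal $1$. The coefficients on $S$ are independent complex Gaussians.

For $\tau\in\{0,1\}^H$, put $Y(\tau)=y_{0^{m-H}}(\tau)$. These values are the Hadamard transform of the heavy coefficients. So we may take the angles, the light coefficients and the $Y(\tau)$ as coordinates on the space of instances.

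A *filter* is a function $G:\{0,1\}^m\to\mathbb C$. Define its responses by $G_\varnothing=G$ and
$$G_{va}(\sigma)=\sum_bG_v(b\sigma)\,U_{v,\sigma}[b,a].$$
Then at every level $\ell$,
$$\sum_tG(t)x(t)=\sum_{|v|=\ell}\sum_\sigma G_v(\sigma)y_v(\sigma).\tag{4}$$

### 6.2 Small filters have large responses

A *pair* is a set of the form $\{0\sigma,1\sigma\}$.

**Lemma 3.** *Let $B$ have depth $h$ and independent uniform twiddles. Almost surely, the following holds for all nonzero row vectors $G$. If the support $T$ of $G$ meets exactly $g$ pairs, then $GB$ has more than $\big(1-\frac{|T|}{2g}\big)2^h$ nonzero entries.*

*Proof.* Each minor of $B$ is a polynomial in the twiddles. So almost surely every submatrix has the largest rank that it attains for any twiddles of modulus one. Assume this.

Let $A$ be the zero set of $GB$, and restrict all rows to the columns $A$. Since $G$ is a linear dependence with full support on $T$, every $t\in T$ satisfies
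$$\operatorname{rank}B[T\setminus\{t\},A]=\operatorname{rank}B[T,A]<|T|.$$

Suppose that $t=b\sigma\in T$ and that its partner $\bar t$ is not in $T$. Negating $w_{\varnothing,\sigma}$ exchanges rows $t$ and $\bar t$ and fixes all other rows. By maximality of ranks,
$$\operatorname{rank}B[(T\setminus\{t\})\cup\{\bar t\},A]\le\operatorname{rank}B[T,A].$$
Hence row $\bar t$ lies in the span of the rows in $T$.

The union of the $g$ pairs therefore has rank less than $|T|$ on $A$. Lemma 1 gives $2g|A|/2^h<|T|$, which is the claim. ∎

**Lemma 4.** *Almost surely, every filter with $\|G\|_0<2^{h-1}$ and $G_{0^h}\not\equiv0$ has $G_z\not\equiv0$ for more than $2^h/(4h)$ nodes $z\in Z$.*

*Proof.* Assume that Lemma 3 holds for all the depth-$h$ butterflies $B_{0^i,\sigma}$ with $i<h$. Let $a_i=\|G_{0^i}\|_0$, and let $g_i$ be the number of pairs that meet the support of $G_{0^i}$. Then $a_{i+1}\le g_i$ and $a_h\ge1$.

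If $a_i\ge(1-\frac1{2h})2g_i$ for all $i<h$, then $a_0\ge2^h(1-\frac1{2h})^h\ge2^{h-1}$, contrary to assumption. So some $i<h$ has $a_i<(1-\frac1{2h})2g_i$.

Write the suffixes for $0^i$ as $p\sigma$ with $|p|=h$, and group them by $\sigma$. Each pair lies within one group, so the same strict inequality holds within some group $\sigma$. Apply Lemma 3 to the vector $p\mapsto G_{0^i}(p\sigma)$ and the butterfly $B_{0^i,\sigma}$. It gives $G_{0^iu}(\sigma)\ne0$ for more than $2^h/(2h)$ strings $u$.

For each such $u\ne0^h$, deleting the trailing zeros of $0^iu$ gives an ancestor $z\in Z$, and necessarily $G_z\not\equiv0$. Distinct $u$ give distinct $z$. Finally, $2^h/(2h)-1\ge2^h/(4h)$ for $h\ge4$. ∎

A twiddle has only one real degree of freedom, so we also need to control phases.

**Lemma 5.** *Fix $T\subseteq\{0,1\}^m$. Almost surely, the following holds for all filters $G$ supported on $T$. Let $E$ be a set of tuples $(z,\sigma)$, with distinct $z\in Z$, such that $G_z(\sigma)\ne0$ and $G_z(\sigma)y_z(\sigma)$ is real. Then $|E|\le2|T|$.*

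*Proof.* Fix $E$ with $|E|>2|T|$. Condition on the twiddles and on all coefficients except those of the leaves $z0\cdots0$ with $z$ occurring in $E$.

The coefficient of $z0\cdots0$ enters $y_z(\sigma)$ with weight $1$. It enters $y_{z'}$ only if $z'$ is a prefix of $z$, because every $z'\in Z$ ends in $1$. So $(y_z(\sigma))_{(z,\sigma)\in E}$ is a unitriangular affine image of these coefficients, and it has a density on $\mathbb C^E$.

The excluded event puts this vector in the set
$$\big\{(r_{z,\sigma}/G_z(\sigma))_{(z,\sigma)\in E}\ :\ r\in\mathbb R^E,\ G\in\mathbb C^T,\ \text{all }G_z(\sigma)\ne0\big\}.$$
This set is a smooth image of an open set of real dimension $|E|+2|T|<2|E|$, so it is null. There are finitely many choices of $E$. ∎

### 6.3 Putting it together

*Proof of Theorem 4.* We show that an algorithm making fewer than $2^{H+h}/(8h)$ probes succeeds with probability zero. Fix its random bits. There are finitely many possible sets $\Pi$ of probes. So it suffices to fix one such $\Pi$, with answers $\Phi$, and show that every measurable function of $\Phi$ equals $c$ with probability zero.

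Each sample $x(t)$ and each random gate $U_{v,\sigma}$ belongs to one $\tau\in\{0,1\}^H$, namely the last $H$ bits of $t$ or $\sigma$. By averaging, some $\tau$ owns $q<2^h/(8h)$ probes of $\Pi$. Let $T$ be the set of samples among them. By (2), the value $Y(\tau)$ and the gates belonging to $\tau$ affect only samples belonging to $\tau$.

**Claim.** At almost every instance, the differential $d\operatorname{Re}Y(\tau)$ is not in the real span of the differentials of the answers.

Suppose otherwise, at an instance where Lemmas 4 and 5 hold. Then there is a filter $G$ supported on $T$ such that
$$d\operatorname{Re}Y(\tau)=\operatorname{Re}\sum_{t\in T}G(t)\,dx(t)$$
in the direction of $Y(\tau)$ and in the direction of every unprobed angle belonging to $\tau$.

Varying $\operatorname{Re}Y(\tau)$ and using (4) gives $\operatorname{Re}G_{0^{m-H}}(\tau)=1$. Hence $G_{0^h}\not\equiv0$. Also $\|G\|_0\le q<2^{h-1}$. Lemma 4 now yields more than $2q$ tuples $(z,\sigma)$ with distinct $z\in Z$ and $G_z(\sigma)\ne0$.

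Write each such $z$ as $v1$. The gate $U_{v,\sigma}$ belongs to $\tau$, since $G$ is supported on times ending in $\tau$. At most $q-|T|$ of these gates are probed, so more than $2|T|$ are unprobed.

Consider an unprobed one. In (4) at level $|z|$, its angle occurs only in $G_z(\sigma)$, as a factor $e^{i\theta_{v,\sigma}}$. Varying this angle gives
$$0=\operatorname{Re}\big(i\,G_z(\sigma)y_z(\sigma)\big).$$
So $G_z(\sigma)y_z(\sigma)$ is real for more than $2|T|$ tuples. This contradicts Lemma 5 and proves the claim.

The map $\Phi$ is real analytic, so $d\Phi$ has its maximum rank $r$ on an open set of full measure. Take a point of this set at which the claim holds. Near it, $r$ real components of $\Phi$ together with $\operatorname{Re}Y(\tau)$ extend to a coordinate system. By the constant rank theorem, $\Phi$ depends only on the first $r$ of these coordinates.

The set on which $\operatorname{Re}Y(\tau)$ equals a given measurable function of $\Phi$ is thus locally a graph, and is null by Fubini's theorem. Countably many such neighborhoods cover almost all instances. Since $c$ determines $Y(\tau)$, the algorithm succeeds with probability zero.

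Finally, take $H=\lfloor\log k\rfloor-1$, and let $h$ be the largest integer with $h2^h\le k/2$ and $2h\le m-H$. The assumptions on $k$ give $h\ge4$ and $|S|\le k$. We have $h\le\log k$ and $2^h=\Omega(\min\{k/\log k,\sqrt{N/k}\})$, and the stated bound follows. ∎

## 7 Sparse FFT for worst-case signals

### 7.1 Arbitrary butterflies

The upper bound is part 1 of Theorem 3. The matching lower bound is a sensitivity argument.

*Proof of Theorem 5, part 1.* Let $K=2^H$ be the largest power of two that is at most $\min\{k/2,\sqrt{N/2}\}$. Choose $K$ nodes $v$ of level $m-H-1$. In the base instance all twiddles are $1$, and $c$ is the indicator of the corresponding leaves $v10^H$. For each chosen $v$ we then have $y_{v0}\equiv0$ and $y_{v1}\equiv1$.

Pick a chosen node $v$ and a string $\sigma\in\{0,1\}^H$. Negate $w_{v,\sigma}$, and change the $K$ coefficients below $v1$ so that $y_{v1}$ becomes $-1$ at $\sigma$ and stays $1$ elsewhere. This leaves $y_v$, and hence $x$, unchanged. The new coefficient vector differs from $c$ and has at most $2K\le k$ nonzeros.

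The two instances differ in the answer to only one probe. So on the base instance, a correct algorithm reads $U_{v,\sigma}$ with probability at least $1/3$. Summing over $(v,\sigma)$ gives $K^2/3=\Omega(\min\{k^2,N\})$ expected probes. ∎

The deterministic bound follows the recursion in the proof of the Sauer–Shelah lemma [Sau72].

**Lemma 6.** *If $T\subseteq\{0,1\}^j$ and $|T|<\binom j{\le r}$, then there are a depth-$j$ butterfly with twiddles $\pm1$ and a vector $c$ with $0<\|c\|_0\le2^r$ such that $Bc$ vanishes on $T$.*

*Proof.* We use induction on $j$. For $j=0$ the set $T$ is empty. For $j>0$, define $T_1,T_2$ as in the proof of Lemma 1, so that $|T|=|T_1|+|T_2|$.

If $|T_1|<\binom{j-1}{\le r}$, place the example for $T_1$ below child $0$, and zero coefficients below child $1$.

Otherwise Pascal's identity gives $|T_2|<\binom{j-1}{\le r-1}$. Place the example for $T_2$, with signal $y$, below both children. Then
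$$x(b\sigma)=\big(1+(-1)^bw_{\varnothing,\sigma}\big)\,y(\sigma).$$
This vanishes for $\sigma\in T_2$. For $\sigma\in T_1\setminus T_2$, choose the twiddle so that it vanishes at the one element $b\sigma\in T$. ∎

*Proof of Theorem 5, part 2.* Run the algorithm on $c=0$ with all twiddles equal to $1$, and suppose that it makes fewer probes than stated. Then some node $v$ of level $\lfloor m/2\rfloor$ has no probed gate at or below it.

Apply Lemma 6 with $r=\lfloor\log k\rfloor$ to the last $\lceil m/2\rceil$ bits of the sampled times, and place the resulting example below $v$. All answers stay the same, but now $c$ is nonzero and $k$-sparse. So the algorithm errs on one of the two instances. ∎

### 7.2 The Discrete Fourier Transform

Without knowledge of $S$, we cannot read off the anchors of Section 5. For the DFT we can find substitutes for them, because many lists can be checked at once. The test combines pairwise independent subset sums, as in the Goldreich–Levin algorithm, with a product-form filter, as in [KVZ19].

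**Lemma 7** (Zero test). *Let $B$ be the DFT and let $s\le N$ be a power of two. Suppose that each node $v$ of level $\gamma$ has a list $L_v$ of length at most $s$, and that the total length is $W$. In time $(s2^\gamma+W)\operatorname{poly}(m)$ we can flag a set of nodes such that:*

- *no node with a correct list is flagged;*
- *with probability $1-N^{-3}$, every node with $k_v\le s$ and an incorrect list is flagged.*

*Proof.* Regard $\Delta_v=y_v-y_v[L_v]$ as a function on $\mathbb Z_n^d$ through (3). Let $2^r=4s$. In one round, draw $t_0,\dots,t_r$ uniformly from $\mathbb Z_n^d$ and $a_1,\dots,a_r$ uniformly from $\{1,\dots,4r\}$. Flag $v$ if
$$\sum_{\varepsilon\in\{0,1\}^r}\Big(\prod_ia_i^{\varepsilon_i}\Big)\,\Delta_v\Big(t_0+\sum_i\varepsilon_it_i\Big)\ne0 .\tag{5}$$
A correct list is never flagged.

If $k_v\le s$ and $L_v$ is incorrect, then $\Delta_v$ is nonzero on at least a $1/(2s)$ fraction of points, by Corollary 1. The $4s$ points in (5) are uniform and pairwise independent. By Chebyshev's inequality, $\Delta_v$ is nonzero at one of them with probability at least $1/2$. In that case the sum is a nonzero multilinear polynomial in the $a_i$, and by the Schwartz–Zippel lemma its value is nonzero with probability at least $3/4$. So $O(m)$ rounds suffice.

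In each round, the contributions of the signals $y_v$ to (5) are computed for all $v$ in time $O(s2^\gamma m)$ by (F2). A list entry with frequency $f$ and value $\xi$ contributes
$$-\,\xi\,\chi(f-v,t_0)\prod_{i=1}^r\big(1+a_i\chi(f-v,t_i)\big),$$
which takes $\operatorname{poly}(m)$ time to compute. ∎

*Proof of Theorem 2.* By Theorem 3, it remains to achieve time $\Lambda\sqrt{kN}$. Let $M$ be the least power of two that is at least $\sqrt{kN}$, so that $k\le M\le N$. Put $s_\gamma=M/2^\gamma$.

Process the levels $\gamma=\log M,\log M-1,\dots$ in turn, and stop after the first one with $s_\gamma\ge k$. All budgets are then less than $2k$. At level $\gamma$, do the following.

1. Set $L_v\gets L_{v0}\cup L_{v1}$ for every node $v$ of this level. At the first level, set $L_v\gets\varnothing$.
2. Run the test of Lemma 7 with $s=s_\gamma$, and let $V$ be the set of flagged nodes.
3. Replace the lists of $V$ by the output of Peel on $V$, with budget $s_\gamma$ and the oracle from (F2).

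Assume that all calls succeed, which has probability at least $1-1/N$. We claim that after level $\gamma$, every list has length at most $s_\gamma$ and is correct whenever $k_v\le s_\gamma$.

By induction, after step 1 the lists have length at most $s_\gamma$ and are correct whenever $k_v\le s_\gamma/2$. At the first level this condition means $k_v=0$. Step 2 flags every incorrect list with $k_v\le s_\gamma$, and step 3 corrects it. This proves the claim. At the last level $s_\gamma\ge k$, so all lists are correct.

For the runtime, an incorrect list after step 1 has $k_v>s_\gamma/2$, so there are at most $2k/s_\gamma$ of them. Hence $|V|\le2k/s_\gamma$, and the total length of all lists is at most $3k$. Steps 1 and 2 therefore take time $M\operatorname{poly}(m)$.

In step 3, the oracle calls cost $\Lambda s_\gamma\cdot O(2^\gamma m)$, which is at most $\Lambda M$. By Lemma 2, the remaining time is at most
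$$\Lambda\cdot\frac{2k}{s_\gamma}\,\big(s_\gamma+2^{m-\gamma}\big)=\Lambda\Big(2k+\frac{2kN}M\Big)\le4\Lambda M .$$
Summing over the levels completes the proof. ∎
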